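# How much forecasting capacity does nonlinearity add to a recurrent network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best total forecasting capacity of a recurrent network with $N\ge2$ neurons and an arbitrary state map is compared with that of a linear network of the same size. Readouts are affine. The input is a scalar stationary process with independent, identically distributed innovations, for example a Gaussian one. It has absolutely summable autocovariances and a positive spectral density whose maximum is at most $\kappa$ times its minimum, where $\kappa\ge16$. We prove that the largest possible ratio of the two capacities is, up to absolute constants,
$$(\log\log\kappa)^2+N\log\Big(1+\frac{\log\kappa}{N\log\log\kappa}\Big).$$
Gaussian moving averages and contractive state maps attain this order. Linear networks can therefore be worse than nonlinear ones by an arbitrarily large factor even for Gaussian inputs, although the factor never exceeds a constant multiple of $\log\kappa/\log\log\kappa$.

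## 1 Introduction

The ***forecasting capacity*** of a recurrent network is the sum, over all horizons, of the fraction of the variance of a future input that is explained by linear regression on the present state. Marzen [11] proposed it as a counterpart of Jaeger's memory capacity [10]. Gonon, Grigoryeva, and Ortega [9] proved that, for a network with $N$ neurons, both capacities are at most $2\pi N\max f/\gamma(0)$, where $f$ is the spectral density of the input and $\gamma(0)$ is its variance. They also derived explicit formulas for linear networks. Their linear experiments with Gaussian inputs stay below the bound, and they left open its sharpness for dependent inputs.

The bound in [9] treats linear and nonlinear networks alike. We ask how much smaller the best possible bound becomes when the network is required to be linear. For a Gaussian input one might expect no difference, because every optimal forecast is a linear function of the past. The experiments in [11], made with hidden Markov inputs, also favor linear networks. However, the state of a linear network must obey a closed linear recursion, and the $N$ most predictive linear functions of the past usually do not.

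Those functions are the principal components of Rao [15] and Arun and Kung [1], which are used in stochastic model reduction. We know of no earlier sharp estimate of the cost of the linear recursion. Ballarin, Grigoryeva, and Ortega [2] compare linear and nonlinear memory capacities for independent inputs. Song [17] finds the linear state dimension needed for one-step forecasts of particular long-memory processes. Feng and Meng [8] separate the cost of describing a statistic from that of updating it in a finite-state machine. The closest mathematical precedent is Bonsall's theorem [4, 18] that the norm of a Hankel operator is attained, up to a constant factor, on rational functions with one pole. Our problem involves $N$ poles and a norm weighted by the spectral density.

We prove two results for $N\ge2$ and for inputs with i.i.d. innovations, summable autocovariances, and a positive spectral density. The first is *an upper bound on the ratio of the optimal nonlinear and linear capacities* that depends only on $N$ and $\max f/\min f$. The second is *a family of Gaussian inputs that attains this bound*, up to an absolute constant, in both parameters at once. The material is arranged in the following way.

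- Section 2 defines the optimal capacities. Proposition 2.3 identifies the nonlinear optimum, which is the best possible replacement for the forecasting bound of [9] for our inputs.
- Section 3 contains the upper bound, Theorem 3.4.
- Section 4 contains the matching lower bound, Theorem 4.2. It implies that two nonlinear neurons can outperform any prescribed number of linear ones.
- Section 5 draws conclusions, and Section 6 collects the proofs.

## 2 Recurrent networks and their optimal forecasting capacities

**Notation.** We write $\mathbb D$ for the unit disc and $\mathbb T$ for the unit circle with normalized measure. The norm of $L^2(\mathbb T)$ is $\|\cdot\|$, the Hardy space is $H^2$, and $\mathbb P_-$ is the projection onto its orthogonal complement $H^2_-$. The disc algebra consists of the functions analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide only absolute constants.

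**Input processes.** Let $\mathcal W$ be the set of strictly positive functions on $\mathbb T$ that are even in the angle and have absolutely summable Fourier coefficients. By the Wiener–Lévy theorem, each $w\in\mathcal W$ equals $|h|^2$, where $h=\sum_{j\ge0}h_jz^j$ and $1/h$ are power series with real, absolutely summable coefficients. We call $h$ the outer factor of $w$. An input is ***admissible with symbol*** $w$ if
$$Z_t=\sum_{j\ge0}h_j\epsilon_{t-j},\qquad t\in\mathbb Z,$$
with $\epsilon_t$ i.i.d., centered, and of variance one. Then $w=2\pi f$, the Fourier coefficients of $w$ are the autocovariances $\gamma(k)$, and $Z$ and $\epsilon$ generate the same past. Every centered stationary Gaussian process with $2\pi f\in\mathcal W$ is admissible. The ***condition number*** of the input is $\kappa(w):=\max w/\min w$.

**Networks.** As in [9], a network with $N$ neurons is a recursion $\mathbf X_t=F(\mathbf X_{t-1},Z_t)$ on a subset of $\mathbb R^N$. We require that it determine $\mathbf X_t$ as a time-invariant, measurable, square-integrable function of $(Z_s)_{s\le t}$. Its total forecasting capacity is
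$$\mathrm{FC}:=\sum_{k\ge1}\Big(1-\frac1{\gamma(0)}\min_{\mathbf W\in\mathbb R^N,\,a\in\mathbb R}\mathrm E\big[(Z_k-\mathbf W^\top\mathbf X_0-a)^2\big]\Big).$$
The network is ***linear*** if $F(\mathbf x,z)=A\mathbf x+\mathbf Cz$, with $A$ of spectral radius less than one, and $\mathbf X_t=\sum_jA^j\mathbf CZ_{t-j}$. A change of basis gives $\|A\|<1$, as in [9], without affecting FC.

**Definition 2.1.** *For a given input, $\mathrm{FC}^{\rm all}_N$ is the supremum of $\mathrm{FC}$ over all networks with $N$ neurons, and $\mathrm{FC}_N^{\rm lin}$ is the supremum over the linear ones.*

For $g\in H^2$, let $\Gamma_gx:=\mathbb P_-(\bar gx)$ be the Hankel operator with matrix $(\bar g_{i+j+1})_{i,j\ge0}$. With $s_j$ denoting singular values in decreasing order, put
$$S_N(w):=\sum_{j=1}^Ns_j(\Gamma_h)^2,\qquad L_N(w):=\gamma(0)\,\mathrm{FC}^{\rm lin}_N.$$
For a finite-dimensional space $E\subset H^2$ with a basis $(e_i)$ that is orthonormal in $L^2(w)$, put
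$$J_w(E):=\sum_i\|\mathbb P_-(we_i)\|^2 .$$
This is a squared Hilbert–Schmidt norm. It increases with $E$, and it dominates $\sum_i\|\mathbb P_-(wr_i)\|^2$ whenever the $r_i\in E$ have Gram matrix at most $\mathbb I$ in $L^2(w)$. For $a_1,\dots,a_i\in\mathbb D$, let
$$E(a_1,\dots,a_i):=\Big\{p\Big/\prod_{l\le i}(1-\bar a_lz):\ p\text{ a polynomial of degree less than }i\Big\}.$$

**Lemma 2.2.** *Let $w\in\mathcal W$.*

**(i)** *$S_N(w)$ is the maximum of $J_w(E)$ over $\dim E\le N$.*

**(ii)** *A linear network satisfies $\gamma(0)\mathrm{FC}=J_w(E)$, where $E$ is spanned by the entries of $(\mathbb I-zA)^{-1}\mathbf C$. Moreover, $J_w(E(a_1,\dots,a_i))\le L_N(w)$ if $2i\le N$.*

**(iii)** *$L_N(w+\tau)\le L_N(w)$ for constants $\tau\ge0$. Both $L_N$ and $S_N$ are continuous on $\mathcal W$ in the uniform norm.*

The first part of the next proposition is the principal component bound of [1, 15]. The other two parts realize those components recursively by storing the input in the digits of a real number, a device familiar from [16].

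**Proposition 2.3.** *Let the input be admissible with symbol $w$.*

**(i)** *Every network with $N$ neurons has $\mathrm{FC}\le S_N(w)/\gamma(0)$.*

**(ii)** *If $N\ge2$, then $\mathrm{FC}_N^{\rm all}=S_N(w)/\gamma(0)$. This value is approached by continuous state maps on compact state spaces that have a unique solution for every input sequence, depending continuously on it in the product topology.*

**(iii)** *If $N\ge2$, the supremum over those maps that are also Euclidean contractions in the state is at least $S_{N-1}(w)/\gamma(0)\ge\frac12\mathrm{FC}_N^{\rm all}$.*

Since $S_N(w)\le\min\{N\max w,\ \sum_jjh_j^2\}$, part (i) contains, for admissible inputs, both the forecasting bound of [9] and the Wiener filter bound of [11].

## 3 Upper bounds for the gain from nonlinearity

Let $k_a(z):=\sqrt{1-|a|^2}/(1-\bar az)$, and let $\langle\varphi\rangle_a:=\int_{\mathbb T}\varphi|k_a|^2$ be the Poisson average of $\varphi$ at $a\in\mathbb D$. Let $dA$ be area measure divided by $\pi$, and let $d\lambda:=(1-|z|^2)^{-2}dA$ be hyperbolic area. For $g\in H^2$ define
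$$\Phi_g(a):=\langle|g-g(a)|^2\rangle_a=\|\Gamma_gk_a\|^2,\qquad \mathcal D(g):=\int_{\mathbb D}|g'|^2dA=\sum_kk|g_k|^2=\|\Gamma_g\|_{\rm HS}^2.$$
The first identity is [18, Lemma 2.1]. For an outer factor, $\Phi_h$ is the gap between an arithmetic and a geometric mean:
$$\Phi_h(a)=\langle w\rangle_a-\exp\langle\log w\rangle_a.\tag{3.1}$$

The first lemma reads $S_N$ off the level sets of $\Phi_h$. Results of this type are classical in the theory of Hankel operators [13]. Our proof localizes the argument of Treil [18].

**Lemma 3.1.** *Let $w\in\mathcal W$ have outer factor $h$, and let $t>0$.*

**(i)** *If $W(a)=(1-|a|^2)\sum_l|F_l(a)|^2$ with $F_l\in H^2$, then $\lambda\{W>t\}\lesssim t^{-1}\sum_l\|F_l\|^2$. In particular, $\lambda\{\Phi_g>t\}\lesssim\mathcal D(g)/t$.*

**(ii)** *One can write $h=p+q$ in $H^2$ with $\mathcal D(p)\le8t\,\lambda\{\Phi_h>t\}$ and $\|\Gamma_q\|^2\le8e^2t$. Hence $S_N(w)\lesssim t\,(N+\lambda\{\Phi_h>t\})$.*

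**(iii)** *If $\lambda\{\Phi_h\ge t\}\ge N/4$, then $S_N(w)\gtrsim Nt$.*

The second lemma computes the gain from one more pole. It is a form of the multipoint Schur algorithm [3, 5, 6]. We will use it to choose poles greedily, as is done for $H^2$ approximation in [14].

**Lemma 3.2.** *Let $w\in\mathcal W$ and $E=E(a_1,\dots,a_i)$, $i\ge0$. There are $F_1,\dots,F_i\in H^2$ with $\sum_l\|F_l\|^2=J_w(E)$ such that*
$$m(z):=\langle w\rangle_z-(1-|z|^2)\sum_l|F_l(z)|^2$$
*extends to a positive continuous function on $\overline{\mathbb D}$ that equals $w$ on $\mathbb T$. For each $a\in\mathbb D$ there are $u_a,v_a$ in the disc algebra with*
$$m=|u_a|^2-|v_a|^2,\qquad v_a(a)=0,\qquad J_w(E(a_1,\dots,a_i,a))-J_w(E)=\langle|v_a|^2\rangle_a .$$

The third lemma limits how often a zero-free function can be small. Its first part consists of versions of Ozawa's inequality [12] and of the John–Nirenberg inequality.

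**Lemma 3.3.** *Let $g\in H^2$, $a\in\mathbb D$, and let $j\ge2$ be an integer.*

**(i)** *$\langle|g-g(a)|^{2j}\rangle_a\le\min\big\{j^j\mathcal D(g)^{j-1}\Phi_g(a),\ (ej^2\|\Gamma_g\|^2)^j\big\}$.*

**(ii)** *If $g$ is in the disc algebra and has no zeros in $\overline{\mathbb D}$, then, with $c=|g(a)|^2$,*
$$\Big\langle\log^+\frac{c}{4|g|^2}\Big\rangle_a\le2\Big\langle\log\Big(1+\Big(\frac{4|g-g(a)|^2}{c}\Big)^j\Big)\Big\rangle_a .$$

We can now state the first main result. For $\kappa\ge16$ put
$$R(N,\kappa):=(\log\log\kappa)^2+N\log\Big(1+\frac{\log\kappa}{N\log\log\kappa}\Big).$$

**Theorem 3.4.** *Let $N\ge2$, let the input be admissible with nonconstant symbol $w$, and put $\tau:=L_N(w)/N$.*

**(i)** *$S_N(w+\tau)\lesssim L_N(w)$.*

**(ii)** *Let $\kappa\ge16$. If $\kappa(w)\le\kappa$, or more generally if $\tau\le\kappa\min w$, then*
$$\mathrm{FC}_N^{\rm all}\lesssim R(N,\kappa)\,\mathrm{FC}^{\rm lin}_N .$$

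For a Gaussian input, $w+\tau$ is the symbol obtained by adding independent Gaussian white noise of variance $\tau$. Part (i) thus says that the best linear network matches, up to an absolute factor, every network of the same size that observes the input through this noise. Part (ii) bounds what can be gained from the part of the spectrum below the level $\tau$. In particular, the ratio is bounded by an absolute constant whenever $\tau\le\min w$, however large the spectral peaks are.

## 4 Gaussian inputs that attain the bound

The lower bound uses spectra that oscillate very rapidly where they are small. Such oscillations can keep the arithmetic mean in (3.1) fixed while making the geometric mean much smaller, which raises $S_N$. The next lemma shows that linear networks of a fixed size cannot profit from them.

**Lemma 4.1.** *Let $\varepsilon>0$ and $w_0,w_1,w_2,\ldots\in\mathcal W$. Suppose that $\inf_\nu\min w_\nu>0$ and that $w_\nu\to w_0$ in the weak-star topology of $L^\infty$. Suppose also that $w_\nu=w_0$ on $\{w_0>\varepsilon\}$ and $w_\nu\le3\varepsilon$ on $\{w_0\le\varepsilon\}$. Then*
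$$\limsup_{\nu\to\infty}L_N(w_\nu)\le2S_N(w_0)+16\varepsilon N .$$

**Theorem 4.2.** *For every $N\ge2$ and $\kappa\ge16$ there is a Gaussian moving average of finite order with condition number at most $\kappa$ for which*
$$\mathrm{FC}^{\rm all}_N\gtrsim R(N,\kappa)\,\mathrm{FC}_N^{\rm lin}>0 .$$
*The inequality persists if the supremum on the left is restricted to the contractive networks of Proposition 2.3 (iii).*

Theorems 3.4 and 4.2 determine the order of the worst-case ratio. Three ranges have a simple form.

| Number of neurons | Order of the worst-case ratio |
|---|---|
| $2\le N\le\log\log\kappa$ | $(\log\log\kappa)^2$ |
| $\log\log\kappa\le N\le\sqrt{\log\kappa}$ | $N\log\log\kappa$ |
| $N\ge\log\kappa/\log\log\kappa$ | $\log\kappa/\log\log\kappa$ |

Since $S_1\ge S_N/N$ and $R(N,\kappa)\to\infty$ as $\kappa\to\infty$, Proposition 2.3 (iii) gives the following consequence.

**Corollary 4.3.** *For every $N$ and every $\rho>0$ there are a Gaussian moving average of finite order and a contractive network with two neurons whose forecasting capacity exceeds $\rho\,\mathrm{FC}_N^{\rm lin}$.*

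**Remark 4.4.** The estimate $S_N\lesssim R(N,\kappa)L_N$ fails for $N=1$, because one real neuron cannot have a nonreal pole. Take a smooth even $w$ with $1\le w\le2$ that equals $1$ outside the two arcs of length $\varepsilon$ centered at $\pm i$ and equals $2$ on their middle halves. Then $L_1(w)\le\sup_{-1<a<1}\|(w-1)k_a\|^2\lesssim\varepsilon$, whereas $S_1(w)\ge\Phi_h(i(1-\varepsilon))\gtrsim1$ by (3.1).

## 5 Conclusions

For admissible inputs and $N\ge2$, the best possible forecasting bound for general networks is $S_N(w)/\gamma(0)$. Requiring linearity lowers it by a factor whose worst-case order is $R(N,\kappa)$. This factor is unbounded, so the linearity of Gaussian prediction does not make linear recurrences approximately optimal at a given state dimension.

The factor grows very slowly, and large gains require extremely ill-conditioned spectra. Our nonlinear networks also use states of high precision and are not built from a prescribed activation function. We do not know whether tanh networks with $N$ neurons attain the same order. The upper bound applies to them as it does to any other state map.

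## 6 Appendices

### 6.1 Classical facts and parameters

Write $\Delta:=\partial\bar\partial$, $b_a(z):=(z-a)/(1-\bar az)$, and $d\mu_a:=\log(1/|b_a|^2)\,dA$. We use three classical facts. The first two are [18, Lemmas 2.3–2.5], moved from $0$ to $a$ by a Möbius map. The third is the Hardy–Littlewood maximal theorem [7].

**(F1)** If $U\in C^2(\mathbb D)\cap C(\overline{\mathbb D})$ is superharmonic, then $U(a)-\langle U\rangle_a=\int(-\Delta U)\,d\mu_a$. For analytic $g$, the integral $\int|g'|^2d\mu_a$ is finite exactly when $g\in H^2$, and it then equals $\Phi_g(a)$.

**(F2)** (Uchiyama's lemma.) If $U\in C^2(\mathbb D)$ is superharmonic and $0\le U\le M$, then $\int|x|^2(-\Delta U)\,d\mu_a\le eM\langle|x|^2\rangle_a$ for $x\in H^2$.

**(F3)** If $x\in H^2$, then $\int_{\mathbb T}\sup_{r<1}|x(r\,\cdot)|^2\lesssim\|x\|^2$.

In the proofs of both theorems we put
$$\Lambda:=\log\kappa,\qquad K:=\Lambda/\log\Lambda,\qquad n:=\min\{N,K\},\qquad\varrho:=1+\log(K/n).$$
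Then $e\le K\le\Lambda\le K^2$, and
$$R(N,\kappa)\asymp\varrho(\varrho+n).\tag{6.1}$$
Indeed, $n\varrho\asymp N\log(1+K/N)$ and $\log\Lambda\asymp\log K$, while $\varrho^2\lesssim\log^2K\le(\varrho+\log n)^2\lesssim\varrho^2+n$.

### 6.2 Proof of Lemma 2.2

**(i)** Multiplication by $h$ maps $H^2$, with the norm of $L^2(w)$, isometrically onto $H^2$. Also $\mathbb P_-(wr)=\Gamma_h(hr)$. The claim is therefore Ky Fan's maximum principle for the compact operator $\Gamma_h^*\Gamma_h$.

**(ii)** The isometry $Z_{-j}\mapsto z^j$ into $L^2(w)$ sends $\mathbf X_0$ to $(\mathbb I-zA)^{-1}\mathbf C$. Hence $\gamma(0)\mathrm{FC}=\sum_i\sum_{k\ge1}|\int_{\mathbb T} we_iz^k|^2=J_w(E)$. The polynomial $q=\prod_l(1-\bar a_lz)(1-a_lz)$ is real and has degree at most $N$. Its $N\times N$ companion system has the transfer functions $z^j/q$, $0\le j<N$, whose span contains $E(a_1,\dots,a_i)$.

**(iii)** A family that is orthonormal in $L^2(w+\tau)$ has Gram matrix at most $\mathbb I$ in $L^2(w)$, and $\mathbb P_-(\tau r)=0$ for $r\in H^2$. Thus $J_{w+\tau}\le J_w$. Similarly, if $|w'-w|\le\varepsilon w$ with $\varepsilon<1$, and $\dim E\le N$, then
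$$J_{w'}(E)^{1/2}\le(1-\varepsilon)^{-1/2}\big(J_w(E)^{1/2}+\varepsilon(N\max w)^{1/2}\big).$$
Exchanging the roles of $w$ and $w'$ gives continuity. ∎

### 6.3 Proof of Proposition 2.3

**(i)** Let $(X^i)$ be an orthonormal basis of the span of the centered coordinates of $\mathbf X_0$, and put $v^i:=\sum_{j\ge0}\mathrm E[X^i\epsilon_{-j}]z^j$. By Bessel's inequality the $v^i$ have Gram matrix at most $\mathbb I$. Future innovations are independent of $\mathbf X_0$, so
$$\gamma(0)\mathrm{FC}=\sum_i\sum_{k\ge1}\mathrm{Cov}(Z_k,X^i)^2=\sum_i\|\Gamma_hv^i\|^2\le S_N(w).\tag{6.2}$$

**(ii)** Take real orthonormal right singular vectors $v^1,\dots,v^N$ for the largest singular values of $\Gamma_h$, and put $Y^i:=\sum_jv^i_j\epsilon_{-j}$. The vector $\mathbf Y$ is a function of the past inputs, has identity covariance, and gives equality in (6.2). Since $\Gamma_h$ is bounded, it suffices to approximate $\mathbf Y$ in $L^2$ by network states.

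By martingale convergence, $\mathbf Y$ is a limit of vectors $\mathbf y(\vartheta_0(Z_0),\dots,\vartheta_0(Z_{1-T}))$, where $\vartheta_0$ is a step function with values in $\{0,2,\dots,Q-2\}$ for some even $Q$. After a small perturbation, $\mathbf y$ is injective on words $\omega$ of length $T$. The intervals
$$I_\omega:=\sum_{j<T}\omega_jQ^{-j-1}+[0,Q^{-T}]\subset[0,1]$$
are disjoint because the digits are even. As $N\ge2$, a simple polygonal arc can visit finitely many distinct points in any prescribed order. We may therefore choose an injective, continuous, piecewise linear $\psi:[0,1]\to\mathbb R^N$ that is as close as we wish to $\mathbf y(\omega)$ on each $I_\omega$.

By Lusin's theorem there is a continuous $\vartheta:\mathbb R\to[0,Q-1]$ with $\mathbb P(\vartheta(Z_0)\ne\vartheta_0(Z_0))$ arbitrarily small. The contraction $G(r,z):=(r+\vartheta(z))/Q$ on $[0,1]$ has the unique solution $r_t=\sum_jQ^{-j-1}\vartheta(z_{t-j})$, which is continuous in the input. Outside an event of arbitrarily small probability, $r_0$ lies in the interval indexed by $(\vartheta_0(Z_{-j}))_{j<T}$. Since $\psi$ and $\mathbf y$ are bounded, $\psi(r_0)$ approximates $\mathbf Y$ in $L^2$. It is the state of the map
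$$F(\mathbf x,z):=\psi\big(G(\psi^{-1}(\mathbf x),z)\big),\qquad\mathbf x\in\psi([0,1]).$$

**(iii)** Approximate $(Y^1,\dots,Y^{N-1})$ by $\psi(r_0)$ in the same way, without requiring injectivity. Put $F((r,\mathbf x),z):=(G(r,z),\eta\,\psi(G(r,z)))$ on the product of $[0,1]$ and a closed ball. This is a contraction for small $\eta>0$, and its state contains $\eta\psi(r_0)$. Finally, $S_{N-1}\ge\frac{N-1}NS_N$. ∎

### 6.4 Proof of Lemma 3.1

**(i)** Put $V(\zeta):=\sum_l\sup_r|F_l(r\zeta)|^2$ for $\zeta\in\mathbb T$. If $W(r\zeta)>t$, then $1-r^2>t/V(\zeta)$. Integration in polar coordinates gives $\lambda\{W>t\}\le t^{-1}\int_{\mathbb T}V$, and (F3) applies. For a Hilbert–Schmidt operator $T$, the function $\|Tk_a\|^2$ has this form with $F_l=T^*e_l$, where $(e_l)$ is an orthonormal basis. Hence, with an absolute constant $C_1$,
$$\lambda\{a:\|Tk_a\|^2>t\}\le C_1\|T\|_{\rm HS}^2/t.\tag{6.3}$$

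**(ii)** The function $\Phi:=\Phi_h$ is smooth, tends to zero at $\mathbb T$, and satisfies $-\Delta\Phi=|h'|^2$. It lies below the nonnegative harmonic function $z\mapsto\langle|h-h(a)|^2\rangle_z$ and touches it at $a$. Harnack's inequality therefore gives $|\partial\Phi(a)|\le\Phi(a)/(1-|a|^2)$.

Let $\Omega:=\{\Phi>2t\}$. Let $\eta$ be $0$ on $[0,t]$, $1$ on $[2t,\infty)$, and linear in between. The function $\eta(\Phi)$ has compact support, so integration by parts gives
$$\int_\Omega|h'|^2dA\le\int\eta(\Phi)(-\Delta\Phi)\,dA=\int\eta'(\Phi)|\partial\Phi|^2dA\le4t\,\lambda\{\Phi>t\}.$$
Define $p$ by $p_0:=0$ and $p_k:=k\int_\Omega h'\bar z^{k-1}d\mu_0$. The functions $z^{k-1}\log(1/|z|^2)$ are orthogonal in $L^2(dA)$ with squared norms $2/k^3$. By Bessel's inequality, $\mathcal D(p)\le2\int_\Omega|h'|^2dA$, which is the first estimate.

Put $q:=h-p$. For polynomials $x,y$ with $y(0)=0$, the polarized form of (F1) gives
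$$\int_{\mathbb T}\bar qxy=\int_{\mathbb D\setminus\Omega}(x'y+xy')\,\overline{h'}\,d\mu_0 .$$
The function $U:=1-e^{-\Phi/2t}$ is superharmonic, takes values in $[0,1]$, and satisfies $-\Delta U\ge|h'|^2/(2et)$ off $\Omega$. By (F2), $\int_{\mathbb D\setminus\Omega}|x|^2|h'|^2d\mu_0\le2e^2t\|x\|^2$, and likewise for $y$. The Cauchy–Schwarz inequality and (F1) give $\|\Gamma_q\|\le2(2e^2t)^{1/2}$. Finally, $S_N(w)\le2\mathcal D(p)+2N\|\Gamma_q\|^2$.

**(iii)** Let $T$ be the singular value truncation of $\Gamma_h$ to rank $N$. Then $\|T\|^2_{\rm HS}=S_N$ and $\Phi_h(a)\le\|Tk_a\|^2+S_N/N$. By (6.3), the set where $\Phi_h>(8C_1+1)S_N/N$ has measure at most $N/8$. Hence $t\le(8C_1+1)S_N/N$. ∎

### 6.5 Proof of Lemma 3.2

Put $B:=\prod_{l\le i}b_{a_l}$, so that $E=H^2\ominus BH^2$. We construct by induction a function $\varphi=p/\prod_{l\le i}(1-\bar a_lz)$ with $\deg p\le i$, and functions $u,v$ in the disc algebra, such that
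$$w\varphi=Bu+\bar v\ \text{ on }\mathbb T,\qquad m:=|u|^2-|v|^2>0\ \text{ on }\overline{\mathbb D},\qquad m=w\ \text{ on }\mathbb T.\tag{6.4}$$
For $i=0$ take $\varphi=1$, $u=(H+1)/2$, and $v=(H-1)/2$, where $H:=\gamma(0)+2\sum_{k\ge1}\gamma(k)z^k$. Then $m(z)=\operatorname{Re}H(z)=\langle w\rangle_z$.

Assume (6.4). The function $\varphi^\sharp:=B\bar\varphi$ on $\mathbb T$ is rational of the same form as $\varphi$, and $w\varphi^\sharp=\bar u+Bv$. It follows that
$$u\varphi^\sharp-v\varphi=1\tag{6.5}$$
on $\mathbb T$, and hence on $\overline{\mathbb D}$. Given $a\in\mathbb D$, put $\alpha:=\overline{u(a)}/\sqrt{m(a)}$, $\beta:=-\overline{v(a)}/\sqrt{m(a)}$, and
$$\varphi_a:=\alpha\varphi+\beta\varphi^\sharp,\qquad u_a:=\alpha u+\beta v,\qquad v_a:=\bar\beta u+\bar\alpha v.$$
Since $|\alpha|^2-|\beta|^2=1$, this triple satisfies (6.4) with the same $m$, and so it satisfies (6.5). Also $v_a(a)=0$.

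Consider $r:=\varphi_ak_a\in E(a_1,\dots,a_i,a)$. We have $wr=Bu_ak_a+\bar v_ak_a$. The first term belongs to $BH^2$. The second equals $\overline{zk_av_a/b_a}$ on $\mathbb T$ and belongs to $H^2_-$. Thus $r$ is orthogonal to $E$ in $L^2(w)$, and by (6.5),
$$\int_{\mathbb T}w|r|^2=\langle u_a\varphi_a^\sharp\rangle_a=u_a(a)\varphi_a^\sharp(a)=1 .$$
The increment of $J_w$ is therefore $\|\mathbb P_-(wr)\|^2=\langle|v_a|^2\rangle_a$.

For $a=a_{i+1}$, take $(b_a\varphi_a,\,u_a,\,v_a/b_a)$ as the next triple. It satisfies (6.4) with $Bb_a$ in place of $B$, where positivity follows from the maximum principle for $v_a/(b_au_a)$. The function $m$ decreases by
$$|v_a/b_a|^2(1-|b_a|^2)=(1-|z|^2)|F_{i+1}|^2,\qquad F_{i+1}:=k_av_a/b_a,$$
and $\|F_{i+1}\|^2=\langle|v_a|^2\rangle_a$ is the increment of $J_w$. ∎

### 6.6 Proof of Lemma 3.3

**(i)** For the first bound we may assume $0<\mathcal D(g)<\infty$ and, by Möbius invariance, $a=0$ and $g(0)=0$. For $\xi>0$, the Hausdorff–Young and Hölder inequalities give
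$$\int_{\mathbb T}|g|^{2j}\le\Big(\sum_{k\ge1}(k+\xi)|g_k|^2\Big)^j\Big(\sum_{k\ge1}(k+\xi)^{-\frac j{j-1}}\Big)^{j-1}\le\big(\mathcal D(g)+\xi\|g\|^2\big)^j\,\frac{(j-1)^{j-1}}\xi .$$
Choose $\xi=\mathcal D(g)/((j-1)\|g\|^2)$.

For the second bound put $x:=g-g(a)$ and use (F1) and (F2) with $U=\Phi_g\le\|\Gamma_g\|^2$. For $l\ge1$,
$$\langle|x|^{2l}\rangle_a=l^2\int|x^{l-1}|^2|g'|^2d\mu_a\le el^2\|\Gamma_g\|^2\langle|x|^{2l-2}\rangle_a ,$$
and induction finishes the proof.

**(ii)** Put $G:=g/g(a)$, so that $\langle\log|G|\rangle_a=0$. As $\zeta$ runs over the circle $|\zeta|=1/2$, the mean of $\log|G-\zeta|$ is $\log|G|+\log^+\frac1{2|G|}$, and the mean of $\log|1-\zeta|$ is zero. Hence $\langle\log^+\frac1{2|G|}\rangle_a$ is the mean over $\zeta$ of $\langle\log|1-x_\zeta|\rangle_a$, where $x_\zeta:=(G-1)/(\zeta-1)$.

Since $x_\zeta(a)=0$, subharmonicity gives $\langle\log|1-\omega x_\zeta|\rangle_a\ge0$ for every $\omega\in\mathbb T$. Summing over the $2j$-th roots of unity $\omega$ yields
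$$\langle\log|1-x_\zeta|\rangle_a\le\langle\log|1-x_\zeta^{2j}|\rangle_a\le\big\langle\log\big(1+(2|G-1|)^{2j}\big)\big\rangle_a .$$
Average over $\zeta$ and multiply by two. ∎

### 6.7 Proof of Theorem 3.4

We have $\tau>0$, because $L_N(w)\ge J_w(E(0))=\sum_{k\ge1}\gamma(k)^2/\gamma(0)$. Let $\tilde w:=w+\tau$, with outer factor $\tilde h$.

**(i)** Choose points $a_1,a_2,\dots$ one at a time for as long as some point increases $J_{\tilde w}$ by more than $3\tau$. After $\lfloor N/2\rfloor\ge N/3$ such steps we would have $J_{\tilde w}>N\tau\ge L_N(\tilde w)$, which contradicts Lemma 2.2. The procedure therefore stops earlier. Apply Lemma 3.2 to $\tilde w$ and the chosen points, and put $W(a):=\langle\tilde w\rangle_a-m(a)$. Then $\sum_l\|F_l\|^2\le N\tau$. The stopping rule and Lemma 3.1 (i) give
$$\langle|v_a|^2\rangle_a\le3\tau\quad\text{for all }a\in\mathbb D,\qquad\lambda\{W>\tau\}\lesssim N.\tag{6.6}$$

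Let $U:=\log(m/|\tilde h|^2)$, which vanishes on $\mathbb T$. Both $\log|u_a|$ and $\log|\tilde h|$ are harmonic, $m(a)=|u_a(a)|^2$, and $\tilde w\ge\tau$. By (6.6) and Jensen's inequality,
$$U(a)=\big\langle\log(1+|v_a|^2/\tilde w)\big\rangle_a\in[0,\log4]\qquad\text{for all }a.$$
Fix $a$ and put $\sigma:=v_a/u_a$, so that $|\sigma|<1$ and $\sigma(a)=0$. The function $U-\log(1-|\sigma|^2)$ is harmonic, whence $-\Delta U=|\sigma'|^2/(1-|\sigma|^2)^2$. Using $1\le(1-|\sigma|^2)^2+2|\sigma|^2$, (F1), and (F2), we obtain
$$U(a)\le\int|\sigma'|^2d\mu_a+2\int|\sigma|^2(-\Delta U)\,d\mu_a\le(1+2e\log4)\langle|\sigma|^2\rangle_a\le9\langle|\sigma|^2\rangle_a .$$
Next, $u_a(a)\sigma=v_a+(u_a(a)-u_a)\sigma$, and
$$\langle|u_a-u_a(a)|^2\rangle_a=\langle\tilde w+|v_a|^2\rangle_a-m(a)\le W(a)+3\tau .$$
Therefore $m(a)\langle|\sigma|^2\rangle_a\le2W(a)+12\tau$, and
$$\Phi_{\tilde h}(a)=W(a)+m(a)\big(1-e^{-U(a)}\big)\le19W(a)+108\tau .$$
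By (6.6), $\lambda\{\Phi_{\tilde h}>127\tau\}\lesssim N$. Lemma 3.1 (ii) now provides an absolute constant $C_0\ge1$ and a decomposition
$$\tilde h=p+q,\qquad\mathcal D(p)\le C_0N\tau,\qquad\|\Gamma_q\|^2\le C_0\tau.\tag{6.7}$$
In particular, $S_N(\tilde w)\le4C_0N\tau$.

**(ii)** Since $\tau\le S_N(w)/N\le\max w$, the hypothesis $\kappa(w)\le\kappa$ implies $\tau\le\kappa\min w$. Rescale so that $\tau=1$, and hence $w\ge1/\kappa$. Put
$$j:=\lceil2\varrho\rceil,\qquad t:=16e^2C_0\,j(j+n),\qquad\beta:=1+\frac{4\Lambda}{\log t}.$$
Then $j\ge2$, $e^{-j}\le e^{-2}(n/K)^2$, and $t\ge\max\{64,en\}$. By (6.1), $t\asymp R(N,\kappa)$. Since $x/\log(ex)$ increases for $x\ge1$ and $\log\Lambda\le2\log K$, we also have
$$\beta\le5K^2,\qquad\beta\,\frac{n^2}{K^2}\le1+4n\,\frac n{\log(en)}\,\frac{\log\Lambda}K\le9n.\tag{6.8}$$

Fix $a\in\mathbb D$ and let $c:=|\tilde h(a)|^2$. We claim that
$$c-|h(a)|^2\le11t\,(1+\Phi_p(a)).\tag{6.9}$$
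This is clear if $c\le t$, so assume $c>t$. On $\mathbb T$ we have
$$\log(1+1/w)\le\frac{16}c+\beta\log^+\frac c{4\tilde w},$$
as the following three cases show.

- If $\tilde w\ge c/8$, then $w\ge c/16$ and the first term suffices.
- If $\tilde w<c/8$ and $w\ge1$, the left side is at most $\log2\le\log\frac c{4\tilde w}$.
- If $w<1$, the left side is at most $2\Lambda$, and $\frac c{4\tilde w}\ge t/8\ge\sqrt t$.

Put $P:=|p-p(a)|^2$ and $Q:=|q-q(a)|^2$, so that $|\tilde h-\tilde h(a)|^2\le4\max\{P,Q\}$. Since $|h(a)|^2=c\exp(-\langle\log(1+1/w)\rangle_a)$, Lemma 3.3 (ii) gives
$$c-|h(a)|^2\le16+2\beta c\big\langle\log\big(1+(16P/c)^j\big)\big\rangle_a+2\beta c\big\langle(16Q/c)^j\big\rangle_a .\tag{6.10}$$
We estimate both averages with (6.7) and Lemma 3.3 (i). As $\log(1+x^j)\le\min\{jx,x^j\}$,
$$c\big\langle\log\big(1+(16P/c)^j\big)\big\rangle_a\le16j\,\Phi_p(a)\min\Big\{1,\Big(\frac{16C_0jN}t\Big)^{j-1}\Big\}\le16j\,\Phi_p(a)\,\frac{n^2}{K^2}.$$
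In the last step, either $n=K$, or $n=N$ and the minimum is at most $e^{-2(j-1)}\le e^{-j}$. Next, because $(1+n/j)^j\ge(1+n/2)^2$,
$$c\big\langle(16Q/c)^j\big\rangle_a\le t\Big(\frac{16eC_0j^2}t\Big)^j=te^{-j}\Big(1+\frac nj\Big)^{-j}\le\frac t{K^2}.$$
By (6.8), the right side of (6.10) is at most $16+288jn\,\Phi_p(a)+10t$. This proves (6.9).

Finally, $\Phi_h(a)\le\Phi_{\tilde h}(a)+c-|h(a)|^2$ and $\Phi_{\tilde h}\le2\Phi_p+2C_0$. Hence $\Phi_h\le12t(1+\Phi_p)$, and Lemma 3.1 (i) gives
$$\lambda\{\Phi_h>24t\}\le\lambda\{\Phi_p>1\}\lesssim N.$$
Lemma 3.1 (ii) yields $S_N(w)\lesssim tN\asymp R(N,\kappa)L_N(w)$, and Proposition 2.3 (i) completes the proof. ∎

### 6.8 Proof of Lemma 4.1

Put $\hat w:=(w_0-\varepsilon)_+$. Then $0\le w_\nu-\hat w\le\min\{w_\nu,3\varepsilon\}$ and $0\le w_0-\hat w\le\min\{w_0,\varepsilon\}$. Hence, for $r\in H^2$,
$$\|(w_\nu-\hat w)r\|^2\le3\varepsilon\int_{\mathbb T} w_\nu|r|^2,\qquad\|(w_0-\hat w)r\|^2\le\varepsilon\int_{\mathbb T} w_0|r|^2.\tag{6.11}$$
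Pass to a subsequence that realizes the upper limit. Choose linear networks whose spaces $E_\nu$ satisfy $J_{w_\nu}(E_\nu)=L_N(w_\nu)-o(1)$. Let $r_1^\nu,\dots,r_N^\nu$ be an $L^2(w_\nu)$-orthonormal basis of $E_\nu$, padded with zeros if necessary. These functions are bounded in $H^2$.

By Cramer's rule, $r_i^\nu=p_i^\nu/q^\nu$ with $\deg p_i^\nu<N$ and $q^\nu=\det(\mathbb I-zA_\nu)$. Here $q^\nu(0)=1$ and $|q^\nu|\le2^N$ on $\mathbb T$, so all these polynomials have bounded coefficients. Along a further subsequence they converge, and the limit $q$ of $q^\nu$ is not zero. Thus $r_i^\nu$ converges to some $r_i\in H^2$, both weakly and uniformly on compact sets $Y\subset\mathbb T\setminus\{q=0\}$. For such $Y$ and $c\in\mathbb C^N$,
$$\int_Yw_0\Big|\sum_ic_ir_i\Big|^2=\lim_\nu\int_Yw_\nu\Big|\sum_ic_ir_i^\nu\Big|^2\le\sum_i|c_i|^2 .$$
The $r_i$ therefore have Gram matrix at most $\mathbb I$ in $L^2(w_0)$.

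The operator $r\mapsto\mathbb P_-(\hat wr)$ is compact on $H^2$, since $\hat w$ is a uniform limit of trigonometric polynomials. Using this, (6.11), and Lemma 2.2 (i), we get
$$\lim_\nu J_{w_\nu}(E_\nu)^{1/2}\le\sqrt{3\varepsilon N}+\Big(\sum_i\|\mathbb P_-(\hat wr_i)\|^2\Big)^{1/2}\le(1+\sqrt3)\sqrt{\varepsilon N}+S_N(w_0)^{1/2}.$$
Squaring gives the claim. ∎

### 6.9 Proof of Theorem 4.2

If $\kappa$ is bounded by an absolute constant, then so is $R(N,\kappa)$, and any moving average with $1<\kappa(w)\le16$ will do. We therefore assume that $\kappa$ is large. Put
$$\ell:=2\log\Lambda,\qquad M:=3K/n,\qquad\delta:=1/(\ell M),\qquad d:=\lceil N/n\rceil .$$
Then $\varrho\le\log M\le2\varrho$ and $N/n\le d\le2N/n$.

**A spectrum with a slow descent.** Define
$$G(\zeta):=e^{-1/\zeta}\log(1+\zeta)\quad(\operatorname{Re}\zeta>0),\qquad g(z):=G\big(1/\ell+M(1-z)\big).$$
The function $g$ has real coefficients and is analytic and zero-free near $\overline{\mathbb D}$. On the right half-plane, $|\log(1+\zeta)|\le|\zeta|$ and $|1-e^{-1/\zeta}|\le1/|\zeta|$. Writing $\zeta=1/\ell+M(1-z)$, we obtain five estimates.

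**(a)** $|\operatorname{Im}g|\le3$, because $|G(\zeta)-\log(1+\zeta)|\le1$.

**(b)** $\mathcal D(g)\lesssim\varrho$. Indeed, $|G'(\zeta)|\le2|e^{-1/\zeta}|/|\zeta|$ and $|\zeta|\le3M$. The region $1\le|\zeta|\le3M$ contributes $O(\log M)$. After the substitution $\xi=1/\zeta$, the region $|\zeta|<1$ contributes at most the finite integral of $4e^{-2\operatorname{Re}\xi}|\xi|^{-2}$ over $\{|\xi|>1,\ \operatorname{Re}\xi>0\}$.

**(c)** $|g(e^{i\theta})|^2\le1/\Lambda$ for $|\theta|\le\delta$, because there $|\zeta|\le2/\ell\le1$ and $\operatorname{Re}(1/\zeta)\ge\ell/4$.

**(d)** $|g|\ge\varrho/2$ on the left half of $\mathbb T$, because there $\operatorname{Re}\zeta\ge M\ge3$.

**(e)** $e^{-\ell}/(2\ell)\le|g|\le3M$ on $\mathbb T$, so $\kappa(|g|^2)\lesssim\Lambda^7$.

Let $g_d(z):=g(z^d)$ and $w_0:=|g_d|^2$. Since $\Gamma_{g_d}x=\mathbb P_-((\bar g_d-g_d)x)$, estimate (a) gives $\|\Gamma_{g_d}\|\le6$. Also $\mathcal D(g_d)=d\,\mathcal D(g)$. Hence
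$$S_N(w_0)\lesssim\min\{N,d\varrho\}\lesssim N\min\{1,\varrho/n\}.\tag{6.12}$$

**Oscillations at the bottom of the descent.** Choose a smooth even function $\chi:[-\pi,\pi]\to[0,1]$ that is supported in $[-\delta,\delta]$ and equals one on $[-\delta/2,\delta/2]$. Choose a smooth, even, $2\pi$-periodic function $\sigma$ of mean one, with values in $[\kappa^{-1/2},3]$, that equals $\kappa^{-1/2}$ on $[-\pi/2,\pi/2]$. For $\nu\ge1$ put
$$s_\nu(e^{i\theta}):=1+\chi(\theta)(\sigma(\nu\theta)-1),\qquad w_\nu(z):=w_0(z)\,s_\nu(z^d).$$
Then $w_\nu\in\mathcal W$. By (e), $\kappa(w_\nu)\lesssim\kappa^{1/2}\Lambda^7$, so $\kappa(w_\nu)\le\kappa$ for large $\kappa$. Averaging over the fast variable shows that $s_\nu\to1$ and $\log s_\nu\to-\psi$ in the weak-star topology, where
$$\psi(e^{i\theta}):=-\frac1{2\pi}\int_{-\pi}^\pi\log\big(1+\chi(\theta)(\sigma(x)-1)\big)\,dx .$$
Jensen's inequality gives $\psi\ge0$. For $|\theta|\le\delta/2$ we have $\psi\ge\Lambda/4-\frac12\log3\ge\Lambda/5$.

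**The linear capacity.** By (c), Lemma 4.1 applies with $\varepsilon=1/\Lambda$. Since $n\le\Lambda$, estimate (6.12) gives
$$\limsup_\nu L_N(w_\nu)\lesssim N\min\{1,\varrho/n\}.\tag{6.13}$$

**The nonlinear capacity.** The compact set
$$Y:=\{a\in\mathbb D:\ \operatorname{Re}a^d\le0,\ 1-|a|^2\ge1/N\}$$
has $\lambda(Y)=(N-1)/2\ge N/4$. Let $a\in Y$ and $b:=a^d$. Then $1-|b|^2\ge1-e^{-1/n}\ge1/(2n)$, so $|k_b|^2\ge1/(8n)$ on $\mathbb T$. Consequently,
$$\langle\psi\rangle_b\ge\frac1{8n}\cdot\frac\Lambda5\cdot\frac\delta{2\pi}=\frac1{480\pi}.$$
The left half of $\mathbb T$ has harmonic measure at least $1/2$ at $b$, so $\langle|g|^2\rangle_b\ge\varrho^2/8$ by (d).

Let $h_\nu$ be the outer factor of $w_\nu$. By (3.1) and the identity $\langle\varphi(z^d)\rangle_a=\langle\varphi\rangle_b$, we have, uniformly on $Y$,
$$\Phi_{h_\nu}(a)\longrightarrow\langle|g|^2\rangle_b-|g(b)|^2e^{-\langle\psi\rangle_b}\ge\big(1-e^{-1/(480\pi)}\big)\langle|g|^2\rangle_b\gtrsim\varrho^2 .$$
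Lemma 3.1 (iii) gives $S_N(w_\nu)\gtrsim N\varrho^2$ for all large $\nu$. In particular, $w_\nu$ is nonconstant and $L_N(w_\nu)>0$. Together with (6.13) and (6.1), this shows that, for large $\nu$,
$$\frac{S_N(w_\nu)}{L_N(w_\nu)}\gtrsim\varrho\max\{\varrho,n\}\asymp R(N,\kappa).$$

Replace $w_\nu$ by a Fejér mean of high order. This does not increase the condition number, and by Lemma 2.2 (iii) it changes the ratio by at most a factor of two. By the Fejér–Riesz theorem, the new symbol belongs to a Gaussian moving average of finite order. Parts (ii) and (iii) of Proposition 2.3 give both assertions. ∎
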